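# Distributionally Robust Universal Classification on the Whole Feature Space: A Finite Reformulation and the Sharp Ratio 6/5

Claude

*Autonomous unpublished manuscript*

Distributionally Robust Universal Classification (DRUC) minimizes, over all measurable classifiers, the worst misclassification probability in a Wasserstein ball around the data. Chen and Xie introduced this infinite-dimensional problem, replaced it by an in-sample surrogate, and gave a 2-approximation for the surrogate. We ask how well the original problem can be solved on a given data set. On any convex feature space, we show that it equals a mixed-integer linear program with one binary variable per sample. We then give a deterministic polynomial-time $(6/5+\epsilon)$-approximation for every dimension, norm, and number of labels, with no distributional assumption. Under the Unique Games Conjecture, the ratio $6/5$ cannot be improved for the $\ell_\infty$ norm. With two labels, we obtain a fully polynomial-time approximation scheme. With three labels, no approximation scheme exists unless P = NP, even for the Euclidean norm. The main tool is a Lipschitz rounding of probability distributions on a star whose additive loss, $1/6$, is optimal.

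*Key words*: Universal classification; distributionally robust optimization; approximation algorithm; randomized rounding; hardness of approximation.

## 1. Introduction

Let $\{(x_i,y_i)\}_{i\in[n]}$ be labeled samples in $\mathcal X\times[m]$, where $m\ge2$ and $\mathcal X\subseteq\mathbb R^d$ is closed and convex. Write $\widehat{\mathbb P}_n$ for their empirical distribution. The DRUC problem of Chen and Xie (2025) is

$$v=\inf_{f}V(f),\qquad V(f)=\sup\left\{\mathbb P(f(X)\ne Y):\ \mathcal W_1(\mathbb P,\widehat{\mathbb P}_n)\le\theta\right\}.\tag{1}$$

The infimum is over all measurable policies $f:\mathcal X\to[m]$. The Wasserstein distance uses the cost $\|x-x'\|+\kappa\mathbb 1_{\{y\ne y'\}}$. Chen and Xie take the Euclidean norm, and we allow any norm. We assume $0<\theta<\kappa$, since every policy has value one when $\theta\ge\kappa$.

Chen and Xie do not solve (1) directly. They confine the adversary to the observed feature points, approximate this *in-sample* problem within a factor of two, and extend the resulting labels by the nearest-neighbor rule. They prove that the two optimal values agree asymptotically, but their bounds on the gap require a sample size exponential in $d$. This leaves a basic question open: *on the data set at hand, how well can problem (1) itself be solved?*

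For general norms and label sets, the answer is a factor of $6/5$. The algorithm uses the fact that the feature space contains the segment between any two samples. A policy must change its label somewhere on that segment, and this makes its margins a Lipschitz map into a star-shaped tree.

### 1.1. Literature Review

Wasserstein duality (Blanchet and Murthy 2019, Gao and Kleywegt 2023) expresses the worst-case 0-1 loss through distances to misclassification. Ho-Nguyen and Wright (2023) used this to obtain a ramp-loss formulation for linear classifiers. Chen and Xie (2025), the closest work to ours, treated unrestricted policies. Their algorithm implies a factor of four for (1), as Proposition 2 shows. We know of no better earlier guarantee and no earlier hardness result for (1).

When all samples are assigned one common radius, choosing which samples to give up is a vertex cover problem. This is solvable exactly for two labels and within a factor of two in general (Gottlieb et al. 2014, Kontorovich and Weiss 2014, Yang et al. 2020). For randomized multi-class policies, the fixed-radius problem has linear programming and optimal transport formulations (Dai et al. 2023, García Trillos et al. 2023). Eppstein (2016) optimized individual radii of disjoint balls when no center can be given up. Problem (1) requires a deterministic policy, and it chooses the discarded samples and the radii jointly.

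Several of our tools come from metric labeling. Relaxations with a distribution at each point and a coupling for each pair are due to Kleinberg and Tardos (2002) and Chekuri et al. (2004). Rounding with a random threshold and a random label order goes back to Călinescu et al. (2000). Our two-label result rests on the known tractability of linearly ordered labels (Ishikawa 2003). The new ingredients are the rounding rule of Section 3, its sharp analysis, and the matching instances.

The lower bound of $6/5$ uses the independent set gap of Khot and Regev (2008), which assumes the Unique Games Conjecture (Khot 2002). A recent preprint (OpenAI 2026) presents a proof of that conjecture. We keep it as an explicit hypothesis.

### 1.2. Summary of Contributions

(i) We reformulate (1) exactly as a mixed-integer linear program (MILP) with $n$ binary variables. An additively weighted nearest-neighbor rule is optimal.

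(ii) We give a deterministic $(6/5+\epsilon)$-approximation for (1), and a $(1+\epsilon)$-approximation when $m=2$. Both run in time polynomial in the input size and $1/\epsilon$.

(iii) Under the Unique Games Conjecture, any ratio below $6m/(5m+2)$ is NP-hard for the $\ell_\infty$ norm and each fixed $m\ge3$. This bound tends to $6/5$.

(iv) For the Euclidean norm and three labels, we prove unconditionally that some ratio greater than one is NP-hard.

*Organization.* Section 2 derives the finite representation. Section 3 presents the rounding rule, Section 4 the algorithm, and Section 5 the hardness results. Section 6 concludes.

*Notation.* We write $d_{ij}=\|x_i-x_j\|$ and $t^+=\max\{t,0\}$. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$, and $\delta_g$ is the point mass at $g$. For a set of real numbers, $|U|$ is its Lebesgue measure. Running times assume that $\theta,\kappa$ are rational and that each $d_{ij}$ can be compared with a rational number in polynomial time. This covers rational data under the $\ell_1$, $\ell_2$, and $\ell_\infty$ norms.

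## 2. An Equivalent Finite Representation of the DRUC Problem

Define the margin of sample $i$ by $s_i(f)=\min\{\kappa,\operatorname{dist}(x_i,\{f\ne y_i\})\}$. Equation (5b) and Proposition 1 of Chen and Xie (2025), whose derivation applies to any norm, give

$$V(f)=\min_{\lambda\ge0}\Big\{\lambda\theta+\frac1n\sum_{i\in[n]}(1-\lambda s_i(f))^+\Big\}.\tag{2}$$

The expression in braces equals one at $\lambda=0$, is affine on $[0,1/\kappa]$, and exceeds one for $\lambda>1/\theta$. Hence some minimizer lies in $\{0\}\cup[1/\kappa,1/\theta]$.

### 2.1. Admissible Radii and an MILP Formulation

Call $\rho\in[0,\kappa]^n$ *admissible* if

$$\rho_i+\rho_j\le d_{ij}\quad\text{whenever } y_i\ne y_j,\ \rho_i>0,\ \rho_j>0.$$

Let $f_\rho(x)=y_i$, where $i$ is the first index minimizing $\|x-x_i\|-\rho_i$ among those with $\rho_i>0$. If $\rho=0$, let $f_\rho$ be constant.

**Proposition 1** *The margin vector of every policy is admissible. Conversely, if $\rho$ is admissible, then $s_i(f_\rho)\ge\rho_i$ for all $i\in[n]$.*

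*Proof:* See Appendix A.1. □

Substituting $g_i=\lambda\rho_i$ makes the problem linear, apart from the choice of which radii are positive.

**Theorem 1** *The optimal DRUC value is*

$$\begin{aligned}v=\min\ \ &\lambda\theta+\frac1n\sum_{i\in[n]}(1-g_i)\\ \text{s.t.}\ \ &g_i+g_j\le\lambda d_{ij}+2-z_i-z_j,&&\forall i,j:\ y_i\ne y_j,\\ &0\le g_i\le z_i,\quad g_i\le\lambda\kappa,\quad z_i\in\{0,1\},&&\forall i\in[n].\end{aligned}\tag{3}$$

*It is attained by a policy of the form $f_\rho$.*

*Proof:* See Appendix A.2. □

### 2.2. Comparison with the In-sample Problem

In the in-sample problem, $\mathcal X$ is replaced by $\{x_1,\dots,x_n\}$. Even an exact solution of that problem can lose a factor of two.

**Proposition 2** *The nearest-neighbor extension of a $\beta$-approximate in-sample policy is a $2\beta$-approximation for (1). For $\beta=1$, the factor two is tight, even with two labels on the real line.*

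*Proof:* See Appendix A.3. □

## 3. Rounding Distributions on a Star

Let $\mathbb S=\{te_y:\ 0\le t\le1,\ y\in[m]\}$, with the $\ell_1$ metric. The point $te_y$ represents the prediction $y$ with scaled margin $t$. Our relaxation assigns each sample a finitely supported distribution on $\mathbb S$. We compare two distributions by $\mathcal W_\infty(\mu,\nu)$, the least $\ell$ for which some coupling is supported on pairs at distance at most $\ell$. This section shows how to round all such distributions simultaneously.

### 3.1. The Rounding Rule

For $g\in\mathbb S$, let $h_y(g)=g_y-\sum_{k\ne y}g_k$. For $p\in(0,1)$, define the quantile $D_y(p)=D_y^\mu(p)$ by

$$D_y(p)>t\iff\mu\{h_y>t\}>p,\qquad\forall t\in\mathbb R.\tag{4}$$

Since $h_y$ is 1-Lipschitz, $D_y^\mu(p)$ is 1-Lipschitz in $\mu$ with respect to $\mathcal W_\infty$.

Independently draw $\sigma$ uniformly from $(0,1/2)$, a uniform order of the labels, and a fair coin. The same draw is used for every $\mu$. Each label receives three scores:

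$$A_y=D_y(\tfrac12+\sigma)-\tfrac13,\qquad B_y=D_y(\sigma)-\tfrac13,\qquad C_y=\max\left\{D_y(\sigma),\ D_y(\tfrac12-\sigma)-\tfrac23\right\}.$$

List all $A$-scores, then all $B$-scores, then all $C$-scores, using the random order within each block. Omit the $A$-block if the coin shows tails. The first positive entry determines the label. The margin of label $y$ is

$$R_y(\mu)=\Big(\max_{\xi}\ \min\big(\{\xi\}\cup\{-\xi':\ \xi'\text{ is an entry of another label preceding }\xi\}\big)\Big)^+,\tag{5}$$

where $\xi$ ranges over the entries of label $y$.

### 3.2. The Rounding Guarantee

A label that competes with $N$ rivals comes first with probability $1/(1+N)$. We measure the shortfall of this probability from $1/2$ by setting

$$\psi(N)=\frac1{1+\max\{N,1\}},\qquad\varphi(N)=\frac12-\psi(N),\qquad\psi(\infty)=0.$$

The analysis reduces to the following inequality. In its application, $q$ is the mass beyond some radius on the leg of the correct label, $\omega_1,\omega_2,\dots$ are the corresponding masses on the other legs, and $\omega_0$ is the mass within that radius.

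**Lemma 1** *Let $q,\omega_0\ge0$ and $\omega_1\ge\omega_2\ge\cdots\ge0$ sum to one, with finitely many nonzero terms. Let $0\le w\le\min\{q,1/2\}$. Put $N_p=\#\{j\ge1:\omega_j>p\}$, so that $N_p=\infty$ for $p<0$, and*

$$U=\left\{p\in(0,\tfrac12):\ p\ge\omega_1,\ p\notin[q,\tfrac12-w]\right\},\qquad \overline U=U\cup(0,w),$$

*where $[q,\frac12-w]$ is empty if $q>\frac12-w$. Then*

$$|U|-(\omega_1-\tfrac12)^+-2\int_0^\infty\!\varphi(N_p)\,dp-2\int_U\varphi(N_{1/2-p})\,dp-2\int_{\overline U}\varphi(N_{p-\omega_0})\,dp\ \ge\ q-\tfrac12.$$

*Proof:* See Appendix A.4. □

**Theorem 2** *Let $\mu,\nu$ be finitely supported distributions on $\mathbb S$.*

*(i) For every draw, if $y\ne k$ and both $R_y(\mu)$ and $R_k(\nu)$ are positive, then $R_y(\mu)+R_k(\nu)\le\mathcal W_\infty(\mu,\nu)$.*

*(ii) For every label $y$,*

$$\mathbb E\left[\min\left\{R_y(\mu),\tfrac56\right\}\right]\ge\int g_y\,d\mu-\frac16.$$

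*Proof:* See Appendix A.5. □

### 3.3. Discussion

No rule satisfying (i) has a loss below $1/6$ for all $m$. To see this, pair each label $y$ with a partner $y^*$, and let $\mu_y=\frac12\delta_{e_y}+\frac12\delta_{e_{y^*}/3}$. Partners are at distance at most $2/3$, and all other pairs are at distance at most $4/3$. Thus at most one of the numbers $R_y(\mu_y)$ exceeds $2/3$. Each partner pair not containing it has sum at most $2/3$. The average capped margin is therefore at most $1/3+O(1/m)$, whereas $\int g_y\,d\mu_y=1/2$.

Two examples, both with $m\to\infty$, explain the three blocks. For $\mu=\frac13(\delta_{e_1}+\delta_{e_2}+\delta_0)$, the $B$-block alone gives label 1 an expected margin of $1/9$. The $C$-block raises this to the required $1/6$. For $\mu=\frac23\delta_{e_1}+\frac13\delta_0$, those two blocks give $4/9$. The $A$-block raises this to the required $1/2$.

## 4. A Linear Programming Relaxation and an Approximation Algorithm

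Fix an integer $L\ge2$. Let $\mathbb S_L$ consist of the points of $\mathbb S$ whose coordinates are multiples of $1/L$. Let $\Lambda$ consist of the numbers $\kappa^{-1}(1+1/L)^j$, $j=0,1,\dots$, up to the first one that is at least $1/\theta$. For $\lambda\in\Lambda$, optimize over distributions $\mu_1,\dots,\mu_n$ on $\mathbb S_L$:

$$\begin{aligned}\mathrm{LP}(\lambda)=\min\ \ &\lambda\theta+\frac1n\sum_{i\in[n]}\Big(1-\int g_{y_i}\,d\mu_i\Big)\\ \text{s.t.}\ \ &\mathcal W_\infty(\mu_i,\mu_j)\le\lambda d_{ij}+2/L,\qquad\forall i,j:\ y_i\ne y_j.\end{aligned}\tag{6}$$

Each constraint asks for a coupling supported on a prescribed set. Hence (6) is a linear program with $O(n^2m^2L^2)$ variables.

**Lemma 2** *If $v<1$, then $\min_{\lambda\in\Lambda}\mathrm{LP}(\lambda)\le(1+1/L)\,v$.*

*Proof:* See Appendix A.6. □

The algorithm solves (6) for the best $\lambda\in\Lambda$ and returns $f_\rho$, where

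$$\rho_i=\frac1\lambda\Big(\min\{R_{y_i}(\mu_i),\tau\}-\frac1L\Big)^+,\qquad\tau=\frac56.\tag{7}$$

When $m=2$, the star is an interval. We then round by a common random quantile and take $\tau=1$.

**Theorem 3** *Given $\epsilon>0$, a deterministic algorithm computes an admissible $\rho$ with*

$$V(f_\rho)\le\left(\tfrac65+\epsilon\right)v,$$

*in time polynomial in $n$, $m$, $1/\epsilon$, and the bit length of the input. If $m=2$, it achieves $V(f_\rho)\le(1+\epsilon)v$.*

*Proof:* See Appendix A.7. □

**Remark 1** Since $V\le1$, Theorem 3 also gives $V(f_\rho)\le v+1/6+\epsilon$. The next section shows that this additive constant is optimal too.

## 5. Hardness of Approximation

The hard instances follow the example of paired labels in Section 3.3. Each sample has one close partner, and a hard graph determines the other short distances.

**Theorem 4** *Assume the Unique Games Conjecture. Fix $m\ge3$ and $\epsilon>0$. For $\mathcal X=\mathbb R^d$ with the $\ell_\infty$ norm, it is NP-hard to distinguish*

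$$v\le\frac{5m+2}{6m}+\epsilon\qquad\text{from}\qquad v\ge1-\epsilon.$$

*Moreover, unless P = NP, no polynomial-time algorithm returns an efficiently evaluable policy within a constant ratio smaller than $6m/(5m+2)$.*

*Proof:* See Appendix A.8. □

For the Euclidean norm, we separate two labels from three without the conjecture.

**Theorem 5** *There is an $\epsilon_0>0$ such that approximating $v$ within a factor $1+\epsilon_0$ is NP-hard for $m=3$, $\mathcal X=\mathbb R^d$ with the Euclidean norm, and samples in $\{0,1\}^d$.*

*Proof:* See Appendix A.9. □

## 6. Conclusion

On a convex feature space, the DRUC problem is a finite problem about one radius per sample. It can be approximated arbitrarily well for two labels and within $6/5+\epsilon$ in general. Under the Unique Games Conjecture, $6/5$ is the best ratio valid for all norms and label sets. We have not determined the exact ratio for the Euclidean norm or for a fixed $m\ge3$. Our results place the former in $(1,6/5]$ and the latter in $[6m/(5m+2),6/5]$.

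## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $\gamma_f(x)=\operatorname{dist}(x,\{f\ne f(x)\})$. We claim that

$$f(x)\ne f(x')\implies\gamma_f(x)+\gamma_f(x')\le\|x-x'\|.\tag{8}$$

Each summand is at most $\|x-x'\|$. If their sum were larger, some point of the segment $[x,x']\subseteq\mathcal X$ would be closer than $\gamma_f(x)$ to $x$ and closer than $\gamma_f(x')$ to $x'$. That point would have two labels. Since $s_i(f)>0$ implies $f(x_i)=y_i$ and $s_i(f)\le\gamma_f(x_i)$, the margins are admissible.

Conversely, let $\rho$ be admissible and $\|x-x_i\|<\rho_i$. The index $j$ selected by $f_\rho$ at $x$ then satisfies $\|x-x_j\|<\rho_j$. Thus $d_{ij}<\rho_i+\rho_j$, which forces $y_j=y_i$. □

### A.2 Proof of Theorem 1

Given $f$ and a minimizer $\lambda$ in (2), set $g_i=\min\{1,\lambda s_i(f)\}$ and $z_i=\mathbb 1_{\{g_i>0\}}$. When $z_i=z_j=1$, the pair constraint holds by Proposition 1. Otherwise it holds because $g_i+g_j\le1$. The objective value is $V(f)$.

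Conversely, take a feasible point of (3). If $\lambda>0$, then $\rho=g/\lambda$ is admissible, and $V(f_\rho)$ is at most the objective value by (2) and Proposition 1. If $\lambda=0$, the objective value is one, which bounds the value of every policy. The minimum in (3) is attained because we may restrict to $\lambda\le1/\theta$. □

### A.3 Proof of Proposition 2

Let $\hat s_i$ be the margins of an in-sample policy. If $\|x-x_i\|<\hat s_i/2$, every sample nearest to $x$ is closer than $\hat s_i$ to $x_i$, so it is assigned $y_i$. The extension therefore has margins at least $\hat s_i/2$. Formula (2) also holds in-sample. Doubling $\lambda$ in it shows that the value of the extension is at most twice the in-sample value of the policy. The optimal in-sample value is at most $v$, which proves the bound.

For tightness, take $\theta<\kappa/2$. Place $n-1$ samples of label 1 at $0$ and one sample of label 2 at $\kappa$. Keeping these labels gives in-sample margins $\kappa$ and is optimal. The extension has margins $\kappa/2$ and value $2\theta/\kappa$. The constant policy 1 has value at most $\theta/\kappa+1/n$. Now let $n\to\infty$. □

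### A.4 Proof of Lemma 1

Write

$$\omega_{\max}=\max\{\omega_0,\omega_1\},\qquad\omega_{\min}=\min\{\omega_0,\omega_1\},\qquad T=\sum_{j\ge2}\omega_j=1-q-\omega_0-\omega_1.$$

For $p<\omega_0$, we have $\varphi(N_{p-\omega_0})=1/2$. The left-hand side of the lemma minus the right-hand side is therefore

$$E=\Gamma-2\int_0^\infty M(p)\varphi(N_p)\,dp,$$

where

$$\Gamma=|U|-|\overline U\cap(0,\omega_0)|-(\omega_1-\tfrac12)^++\tfrac12-q,\qquad M(p)=1+\mathbb 1_{\{1/2-p\in U\}}+\mathbb 1_{\{p+\omega_0\in\overline U\}}.$$

We show $E\ge0$ in three steps.

**Step I.** Since $w\le q$, we have $\overline U\setminus U=(0,\min\{w,\omega_1\})$. Up to endpoints, $U\cap(\omega_0,\frac12)$ is $(\omega_{\max},\frac12)$ with $[q,\frac12-w]$ removed. Hence

$$|U|-|\overline U\cap(0,\omega_0)|=(\tfrac12-\omega_{\max})^+-\big(\tfrac12-w-\max\{q,\omega_{\max}\}\big)^+-\min\{w,\omega_{\min}\}.$$

Also, $(\frac12-\omega_{\max})^+-(\omega_1-\frac12)^+\ge\frac12-\omega_{\max}$. It follows that

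$$\Gamma\ge T+(\omega_{\min}-w)^+-\big(\tfrac12-w-\max\{q,\omega_{\max}\}\big)^+\ge T-\Delta,$$

where

$$\ell=\max\{\omega_{\min},w\},\qquad\Delta=\big(\tfrac12-\max\{q,\omega_{\max}\}-\ell\big)^+.$$

**Step II.** For $p>0$, the quantity $\varphi(N_p)$ vanishes unless $N_p\ge2$, that is, unless $p<\omega_2$. For integers $N\ge2$, we have $1/6\le\varphi(N)\le N/12$. The upper bound is equivalent to $(N-2)(N-3)\ge0$. For $M\le3$, this gives

$$2M\varphi(N)\le\frac N2-\frac{3-M}3=(N-1)-\frac{N-2}2-\frac{3-M}3.$$

Since $\int_0^{\omega_2}(N_p-1)\,dp=T$, Step I yields

$$E\ge\frac{T-\omega_2}2+\frac13\int_0^{\omega_2}(3-M(p))\,dp-\Delta.\tag{9}$$

This proves the lemma when $\Delta=0$.

**Step III.** Suppose $\Delta>0$. Adding $\Delta\le\frac12-\omega_{\max}-\omega_{\min}$ and $\Delta\le\frac12-q-\ell$ gives $T\ge2\Delta+\ell$. With $x=(\omega_2-\ell)^+$, we obtain $T-\omega_2\ge(2\Delta-x)^+$.

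If $x>0$, then $\omega_1\ge\omega_2>\omega_{\min}$, so $\omega_0=\omega_{\min}\le\ell$. Each indicator in $M$ then vanishes on part of $(0,\omega_2)$:

- The set $\overline U$ misses $(w,\omega_1)$. Hence $p+\omega_0\notin\overline U$ on $(\ell-\omega_0,\omega_2-\omega_0)$, an interval of length $x$.
- The set $U$ misses $[q,\frac12-w]$. Hence $\frac12-p\notin U$ on $(\ell,\ell+\Delta)$, which meets $(0,\omega_2)$ in length $\min\{x,\Delta\}$.

Whether or not $x$ is positive, (9) now gives

$$E\ge\frac{(2\Delta-x)^+}2+\frac{x+\min\{x,\Delta\}}3-\Delta.$$

The right-hand side equals $x/6$ on $[0,\Delta]$, equals $(2\Delta-x)/6$ on $[\Delta,2\Delta]$, and equals $(x-2\Delta)/3$ beyond $2\Delta$. It is nonnegative in each case. □

### A.5 Proof of Theorem 2

*Part (i).* Let $\xi$ and $\xi'$ be entries attaining the maximum in (5) for $R_y(\mu)$ and $R_k(\nu)$. By symmetry, assume that $\xi$ precedes $\xi'$. Then $R_y(\mu)\le\xi(\mu)$ and $R_k(\nu)\le-\xi(\nu)$. The claim follows because $\xi$ is 1-Lipschitz.

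*Part (ii).* Fix $\mu$ and $y$, and call the other labels *rivals*. Let $u(t)=\mu\{g_y>t\}$, so that $\int g_y\,d\mu=\int_0^1u(t)\,dt$.

For $r>0$, let $\omega_1(r)\ge\omega_2(r)\ge\cdots$ list the rival masses $\mu\{g_k>r\}$, followed by infinitely many zeros. Put

$$\omega_0(r)=\mu\{\|g\|_1\le r\},\qquad N_p(r)=\#\{j\ge1:\omega_j(r)>p\},\qquad K_p(r)=N_{p-\omega_0(r)}(r).$$

Three facts follow from (4).

- **(F1)** We have $D_y(p)>r$ exactly when $u(r)>p$. Exactly $N_p(r)$ rivals satisfy $D_k(p)>r$.
- **(F2)** If $D_k(p)>-r$, then $\mu\{g_k>r\}+\omega_0(r)>p$. At most $K_p(r)$ rivals satisfy this.
- **(F3)** If $D_y(1-p)>0$, every rival satisfies $D_k(p)\le-D_y(1-p)$. Indeed, $0\le t<D_y(1-p)$ implies $\mu\{h_k>-t\}\le1-u(t)<p$.

Condition on $\sigma$, and set

$$\sigma'=\tfrac12-\sigma,\qquad a=D_y(1-\sigma),\qquad b=D_y(\sigma),\qquad c=\max_{k\ne y}D_k(\sigma).$$

Note that $a\le b\le C_y$. Let $P(t)$ be the conditional probability that $R_y(\mu)>t$. We must bound $\mathbb E\int_0^{5/6}P(t)\,dt$ from below, so we may ignore the finitely many $t$ at which a score equals $\pm t$.

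Say that a rival entry *obstructs* at $t$ if it exceeds $-t$. Suppose that the entry of $y$ in some block exceeds $t$, no earlier block contains an obstruction, and at most $J$ entries of that block obstruct. Then $R_y>t$ with probability at least $1/(1+J)$ over the order.

**Step I (the $B$-block).** For $0<r<1/3$, define

$$\begin{aligned}\pi(\tfrac13-r)&=\mathbb 1_{\{u(2/3-r)>\sigma\}}\ \psi(N_\sigma(r))\left(1-\tfrac12\mathbb 1_{\{\omega_1(r)>1/2+\sigma\}}\right),\\ \pi(\tfrac13+r)&=\mathbb 1_{\{u(2/3+r)>\sigma\}}\ \psi(K_\sigma(r))\left(1-\tfrac12\mathbb 1_{\{\omega_1(r)+\omega_0(r)>1/2+\sigma\}}\right).\end{aligned}$$

By (F1) and (F2), $P\ge\pi$ on $(0,2/3)$. The first factor records whether $B_y>t$. The second accounts for obstructing $B$-entries. The third discards the outcome heads whenever an $A$-entry could obstruct.

Write $Z=P-\pi\ge0$ for the surplus. Note that $\pi\le1/2$, and that $\pi(t)=0$ for $t\ge b-1/3$.

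**Step II (the $C$-block).** If $t<\min\{C_y,\frac13-c\}$, no $A$-entry or $B$-entry obstructs, since $A_k\le B_k\le c-\frac13$. Let $J(t)$ be the number of obstructing $C$-entries. For such $t\in(0,2/3)$,

$$Z(t)\ge\begin{cases}1/2,&\text{if }t<b-1/3;\\ \psi(J(t)),&\text{otherwise.}\end{cases}\tag{10}$$

In the first case $P(t)=1$, and in the second $\pi(t)=0$.

For $0<r<1/3$, define

$$\chi(r)=\mathbb 1_{\{c\le r<C_y\}}\left[\tfrac12-\varphi(N_{\sigma'}(r))-\mathbb 1_{\{\sigma\ge u(2/3+r)\}}\varphi(K_\sigma(r))\right].$$

Let $\bar a$ be the point of $[1/3,2/3]$ nearest to $a$. We claim that

$$\int_0^{\bar a}Z(t)\,dt\ge\int_0^{1/3}\chi(r)\,dr+\tfrac12\left(\bar a-\tfrac13\right).\tag{11}$$

*Case $a\le1/3$.* For $r\in(0,1/3)$ with $c\le r<C_y$, put $t=r-c^+$. Then $t<\min\{C_y,\frac13-c^+\}$, so (10) applies.

If $\sigma<u(2/3+r)$, then $b>2/3$, and $Z(t)\ge1/2\ge\chi(r)$. Otherwise, observe that an obstructing $C_k$ has $D_k(\sigma)>-t\ge-r$ or $D_k(\sigma')>\frac23-t>r$. In either case, $\mu\{g_k>r\}>\min\{\sigma-\omega_0(r),\sigma'\}$. Hence $J(t)\le\max\{K_\sigma(r),N_{\sigma'}(r)\}$, and again $Z(t)\ge\chi(r)$.

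The map $r\mapsto t$ is a translation into $[0,1/3)$, so (11) follows.

*Case $a>1/3$.* By (F3), $c\le-a$. Thus (10) applies to every $t<\bar a$, and $J(t)\le N_{\sigma'}(\frac23-t)$ there. The second case of (10) occurs on an interval of length at most $1/3$, because $\bar a\le b$. Since $N_{\sigma'}(\cdot)$ is nonincreasing,

$$\int_0^{\bar a}Z(t)\,dt\ge\frac{\bar a}2-\int_0^{1/3}\varphi(N_{\sigma'}(r))\,dr.$$

Here $c\le r<C_y$ holds for all $r\in(0,1/3)$, so $\chi(r)\le\frac12-\varphi(N_{\sigma'}(r))$. This proves (11).

**Step III (the $A$-block and margins above $2/3$).** For $0<r<1/3$, let $H_\sigma(r)=\mathbb 1_{\{u(2/3+r)>1/2+\sigma\}}$.

Suppose that $H_\sigma(r)=1$ and $K_\sigma(r)\ge1$, and put $t=\frac13+r$. Then $t\ge\bar a$. Otherwise $r<a$, which would give $\omega_1(r)+\omega_0(r)\le1-u(r)<\sigma$ and hence $K_\sigma(r)=0$.

We have $A_y>t$. No rival $A$-entry obstructs, because $\omega_1(r)+\omega_0(r)<1/2$. So $R_y>t$ whenever the coin shows heads. Therefore $P(t)\ge\frac12+\frac12\psi(K_\sigma(r))$, while $\pi(t)=\psi(K_\sigma(r))$. This gives

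$$\int_{\bar a}^{2/3}Z(t)\,dt\ge\frac12\int_0^{1/3}H_\sigma(r)\Big(1-\frac1{1+K_\sigma(r)}\Big)dr,\tag{12}$$

since the integrand on the right vanishes when $K_\sigma(r)=0$.

Next, $H_{\sigma'}(r)=1$ means that $t=\frac23+r$ is smaller than $a$. In that case $C_y>t$. By (F3), the only obstructions are $C$-entries with $D_k(\sigma')>-r$, so $P(t)\ge1/(1+K_{\sigma'}(r))$. As $P$ is nonincreasing,

$$\int_{2/3}^{5/6}P(t)\,dt\ge\frac12\int_{2/3}^1P(t)\,dt\ge\frac12\int_0^{1/3}\frac{H_{\sigma'}(r)}{1+K_{\sigma'}(r)}\,dr.\tag{13}$$

The variables $\sigma$ and $\sigma'$ have the same distribution. The expectations of the right-hand sides of (12) and (13) therefore sum to

$$\tfrac12\,\mathbb E\int_0^{1/3}H_{\sigma'}(r)\,dr=\tfrac12\,\mathbb E\left(a-\tfrac23\right)^+.$$

Now $\bar a-\frac13+(a-\frac23)^+=(a-\frac13)^+$, and $\mathbb P(a>t)=(2u(t)-1)^+$ for $t>0$. Combining (11)–(13) yields

$$\mathbb E\left[\min\{R_y,\tfrac56\}\right]\ge\int_0^{1/3}\mathbb E\left[\pi(\tfrac13-r)+\pi(\tfrac13+r)+\chi(r)\right]dr+\int_{1/3}^1\left(u(t)-\tfrac12\right)^+dt.\tag{14}$$

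**Step IV (averaging over $\sigma$).** Fix $r\in(0,1/3)$ and omit it from $\omega_j(r)$ and $N_p(r)$. Set

$$q=u(r),\qquad w'=\min\{u(\tfrac23-r),\tfrac12\},\qquad w=\min\{u(\tfrac23+r),\tfrac12\},$$

and let $U,\overline U$ be as in Lemma 1. By (F1), the condition $c\le r<C_y$ is exactly $\sigma\in U$.

In each formula for $\pi$, the last factor costs at most $1/4$, and only on a set of $\sigma$ of measure at most $(\omega_1-\frac12)^+$. For $\pi(\frac13+r)$, this uses $\psi(K_\sigma)=0$ when $\sigma<\omega_0$. Since $\sigma$ has density two,

$$\begin{aligned}\mathbb E\,\pi(\tfrac13-r)&\ge w'-2\int_0^\infty\varphi(N_p)\,dp-\tfrac12(\omega_1-\tfrac12)^+,\\ \mathbb E\,\pi(\tfrac13+r)&\ge w-2\int_0^w\varphi(N_{p-\omega_0})\,dp-\tfrac12(\omega_1-\tfrac12)^+,\\ \mathbb E\,\chi(r)&=|U|-2\int_U\varphi(N_{1/2-p})\,dp-2\int_{U\setminus(0,w)}\varphi(N_{p-\omega_0})\,dp.\end{aligned}$$

By Lemma 1, these three terms sum to at least $w'+w+q-\frac12$. Substituting into (14) gives

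$$\mathbb E\left[\min\{R_y,\tfrac56\}\right]\ge\int_0^{1/3}\left(u-\tfrac12\right)+\int_{1/3}^1\min\{u,\tfrac12\}+\int_{1/3}^1\left(u-\tfrac12\right)^+=\int_0^1u-\frac16.\qquad\square$$

### A.6 Proof of Lemma 2

Take an optimal policy $f$. Since $v<1$, formula (2) has a minimizer $\lambda^*\in[1/\kappa,1/\theta]$. Put

$$G_i=\min\{1,\lambda^*\gamma_f(x_i)\}\,e_{f(x_i)},$$

with $\gamma_f$ as in Appendix A.1. Then $\|G_i-G_j\|_1\le\lambda^*d_{ij}$. For equal predictions, this holds because distance functions are 1-Lipschitz. For different predictions, it follows from (8). Since $\lambda^*\kappa\ge1$, coordinate $y_i$ of $G_i$ equals $\min\{1,\lambda^*s_i(f)\}$.

Round each $G_i$ outward to the next point of $\mathbb S_L$, and let $\mu_i$ be the point mass there. Choose $\lambda\in\Lambda$ with $\lambda^*\le\lambda\le(1+1/L)\lambda^*$. These distributions are feasible in (6), with objective value at most $(1+1/L)v$. □

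### A.7 Proof of Theorem 3

We may assume $v<1$, since otherwise every policy is optimal. The radii in (7) satisfy $\rho_i\le1/\lambda\le\kappa$. If $y_i\ne y_j$ and both radii are positive, Theorem 2(i) gives

$$\lambda(\rho_i+\rho_j)\le\mathcal W_\infty(\mu_i,\mu_j)-2/L\le\lambda d_{ij}.$$

Thus $\rho$ is admissible. Apply Proposition 1 and evaluate (2) at the multiplier $\lambda/(\tau-1/L)$:

$$V(f_\rho)\le\frac1{\tau-1/L}\Big[\lambda\theta+\frac1n\sum_{i\in[n]}\big(\tau-\min\{R_{y_i}(\mu_i),\tau\}\big)\Big].\tag{15}$$

By Theorem 2(ii), the expectation of the bracket is at most $\mathrm{LP}(\lambda)$. Lemma 2 then bounds the expected right-hand side by $\frac{1+1/L}{\tau-1/L}\,v$.

For $m=2$, draw $p$ uniformly from $(0,1)$, and use $R_1=D_1(p)^+$ and $R_2=(-D_1(p))^+$. Property (i) of Theorem 2 holds because $D_1(p)$ is 1-Lipschitz. The variable $D_1(p)$ has the law of $g_1-g_2$, so $\mathbb ER_y=\int g_y\,d\mu$. The same bound therefore holds with $\tau=1$. In both cases, $L=O(1/\epsilon)$ gives the stated ratio.

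It remains to find a draw for which the bracket in (15) is at most its mean. Each quantile is a step function of its level with at most $2L$ jumps. We can thus enumerate the coin and the polynomially many relevant values of $\sigma$, or of $p$ when $m=2$.

Fix $\sigma$, the coin, and $t$. The event $R_y(\mu_i)>t$ is then certain, impossible, or the event that $y$ precedes every obstructing label in the first block containing an obstruction. Its probability, given any prefix of the order, is $0$, $1$, or $1/(1+J)$, where $J$ is the number of those labels. This description changes at only $O(m)$ values of $t$. Hence the conditional expectation of the bracket is computable in polynomial time, and we can fix the order one label at a time without increasing it. □

### A.8 Proof of Theorem 4

We use the following result of Khot and Regev (2008). Under the Unique Games Conjecture, for every small $\eta>0$, it is NP-hard to distinguish graphs with an independent set containing a fraction $\frac12-\eta$ of the vertices (YES) from graphs in which every independent set contains at most a fraction $\eta$ (NO). We take $\eta\le\epsilon/2$.

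**Step I (the graph).** Compute a maximal matching. The unmatched vertices are independent, so if their fraction exceeds $\eta$, we answer YES. Otherwise delete them. The remaining graph $G$ has a perfect matching. Its independence ratio is at least $\frac12-2\eta$ in the YES case and at most $2\eta$ in the NO case.

Let $G'$ have vertices $(u,y)\in V(G)\times[m]$, with $(u,y)$ adjacent to $(u',y')$ when $uu'\in E(G)$ and $y\ne y'$. Orient each matching edge $uu'$ of $G$, and match $(u,y)$ with $(u',y+1\bmod m)$. This is a perfect matching of $G'$.

In the YES case, $G'$ has independence ratio at least $\frac12-2\eta$. In any independent set of $G'$, the vertices of $G$ that occur with two or more labels are independent in $G$. So in the NO case, the independence ratio of $G'$ is at most $\frac1m+2\eta$.

**Step II (the samples).** Create one sample for each vertex $(u,y)$ of $G'$, with label $y$. For $i\ne j$, let $d_{ij}$ equal $1$ on matching edges, $2$ on other edges, and $3$ on non-edges. The distances from one vertex to two different other vertices sum to at least three, so this is a metric. The points $x_i=(d_{ij})_{j\in[n]}$ realize it in the $\ell_\infty$ norm. Set

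$$\kappa=\frac32,\qquad\theta=\frac{m+1}{2m}.$$

**Step III (the two cases).** In the YES case, assign radius $3/2$ on a largest independent set and zero elsewhere. These radii are admissible. Taking $\lambda=2/3$ in (2) gives

$$v\le\frac{m+1}{3m}+\frac12+2\eta=\frac{5m+2}{6m}+2\eta.$$

For any policy $f$, the set $I=\{i:s_i(f)>1\}$ is independent by Proposition 1. A matched pair disjoint from $I$ has total margin at most one. A matched pair meeting $I$ has one zero margin, so its total is at most $3/2$. Hence the average margin is at most $\frac12+\frac{\#I}{2n}$.

If $\#I\le(\frac1m+2\eta)n$, this average is at most $\theta+\eta$. Since (2) has a minimizer $\lambda\le1/\theta\le2$, we obtain $V(f)\ge1-\lambda\eta\ge1-2\eta$. In the NO case, this applies to every policy, which proves the first assertion.

Finally, suppose that we can evaluate $f$. Let $I'$ consist of the samples $i$ for which $f$ equals $y_i$ at the midpoint of every edge incident to $i$. This set is computable, independent, and contains $I$. If $V(f)<1-2\eta$, then $\#I'>(\frac1m+2\eta)n$, which certifies the YES case. For small $\eta$, any constant ratio below $6m/(5m+2)$ yields such a policy in the YES case. □

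### A.9 Proof of Theorem 5

It is NP-hard to approximate the independence number $\alpha(G)$ of a cubic graph within some constant factor greater than one (Alimonti and Kann 2000). Components equal to $K_4$ can be removed. A proper 3-coloring can then be found in polynomial time by Brooks' theorem (Lovász 1975). Let $G$ have $N$ vertices.

For each vertex $u$, let $x_u\in\{0,1\}^{E(G)\cup V(G)}$ indicate its three incident edges. Let $x'_u$ be $x_u$ with coordinate $u$ also set to one. Place 13 samples at $x_u$ labeled by the color of $u$, and 12 samples at $x'_u$ with one common different label. Set $\kappa=13/12$ and $\theta=13/25$.

We have $\|x_u-x'_u\|_2=1$, and $\|x_u-x_{u'}\|_2=2$ for adjacent $u,u'$. All other distances between distinct locations are at least $\sqrt5>2\kappa$. We claim that

$$v=1-\frac{\alpha(G)}{25N}.\tag{16}$$

Given an independent set $I$, assign radius $\kappa$ at $x_u$ for $u\in I$, radius $\kappa$ at $x'_u$ for $u\notin I$, and zero elsewhere. These radii are admissible, and $\lambda=1/\kappa$ gives value at most $1-\#I/(25N)$.

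Conversely, given $f$, let $I$ be the set of vertices $u$ whose samples at $x_u$ have margin greater than one. By Proposition 1, $I$ is independent. Fix $\lambda\ge1/\kappa$, and cap all margins at $t=1/\lambda\le\kappa$. Consider the sum of the 25 capped margins belonging to $u$.

- If $u\in I$, the margin at $x'_u$ is zero. The sum is at most $13t\le13+t$.
- If $u\notin I$ and the margin at $x_u$ is positive, the margins at $x_u$ and $x'_u$ add up to at most one. The sum is at most $13$.
- If the margin at $x_u$ is zero, the sum is at most $12\kappa=13$.

The average capped margin is thus at most $\theta+t\,\#I/(25N)$. The objective in (2) is therefore at least $1-\#I/(25N)$, and this also holds at $\lambda=0$. This proves (16).

Since $\alpha(G)\ge N/3$, a $(1+\epsilon_0)$-approximation of $v$ determines $\alpha(G)$ with relative error at most $75\epsilon_0$. This is NP-hard for sufficiently small $\epsilon_0$. □
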